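# Rank-Dependent Limits of Acceleration under Error-Proportional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The faster noisy power method of Xu and Li (2022) computes a top-$k$ eigenspace from block products whose noise may be proportional to the current error. Its rate depends on the square root of the gap $\Delta=\lambda_k-\lambda_{q+1}$, while its noise tolerance is linear in $\Delta$. We determine how far the two can be improved by any algorithm. Suppose that the noise has norm at most $\delta$ times the sine of the current angle. Put $g=\Delta-\delta>0$ and assume $\Delta\le\lambda_k/2$. We prove that, in high dimension and as $\epsilon\to0$, every randomized algorithm of every iteration rank needs

$$\Omega\Big(\Big(\frac{\Delta}{g}+\sqrt{\frac{\lambda_k}{g}\min\Big\{k,\frac{\Delta}{g}\Big\}}\Big)\log\frac1\epsilon\Big)$$

rounds. Given a warm start and polynomial oversampling, a noisy Krylov iteration matches this bound up to a universal constant. For $\delta$ close to $\Delta$, the optimal number of rounds therefore grows as the square root of the target rank, until $k$ reaches $\Delta/g$. For $k=q=1$, with a known top eigenvalue and a warm start, we find the exact optimal rate and attain it with two columns.

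**Keywords:** Noisy power method, lower bounds, noise tolerance, Krylov iteration

## 1. Introduction

Many eigenspace computations see a positive semi-definite matrix $A$ only through inexact block products $AX+\xi$. Hardt and Price (2014) analyzed the power method in this setting under the gap $\lambda_k-\lambda_{k+1}$. Balcan et al. (2016) considered the wider gap $\Delta=\lambda_k-\lambda_{q+1}$, for iterates with $p\ge q\ge k$ columns. Xu and Li (2022) added the momentum term of Xu et al. (2018) and obtained $\tilde O(\sqrt{\lambda_k/\Delta})$ iterations. Their bound on $\|\xi\|$ has a distinctive form: it is a small multiple of $\Delta$ times the sine of the *current* angle. They asked whether this tolerance can have the same square-root dependence as the rate.

Later work removed a column-space condition from their analysis (Xu, 2023). The sharpest analysis we know of is that of Aguié et al. (2026), who obtain acceleration under the conditions of Hardt and Price for $p=q=k$. They also show that these conditions are tight up to constants for the momentum iteration. Lower bounds for general algorithms are known for exact products (Simchowitz et al., 2018; Dereziński et al., 2026), but these do not measure the cost of noise. This leaves the following question.

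*What is the best rate that any algorithm can achieve at each level of error-proportional noise?*

Write the noise bound as $\delta\sin\theta$. A simple example shows that no algorithm tolerates $\delta>\Delta$, so the substance of the question lies below this threshold. There the plain power method contracts locally by a factor $1-g/\lambda_k$, where $g=\Delta-\delta$ is the *net gap*. One would hope for $\sqrt{\lambda_k/g}$ rounds per digit after acceleration.

Whether this is possible depends on the target rank. For bounded $k$ it is possible, with a warm start and oversampling, precisely when $\delta=O(\sqrt{\lambda_kg})$. This is a square-root tolerance, measured against the net gap. A guarantee that is uniform in $k$ requires $\delta=O(g)$. Between these cases every algorithm loses a factor $\sqrt k$, however many columns it uses. No such factor occurs with exact products.

Our lower bound lets the $k$ eigenvectors take turns at being the worst approximated. The one whose turn it is keeps the noise allowance high enough to conceal the others. Our upper bound uses a $k\times k$ determinant to show that no adversary gains more than $\sqrt k$ in this way. We then apply the results to the top eigenvector, where one correction term makes the momentum iteration exactly optimal in rate.

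## 2. Notions and Notations

Norms are Euclidean or spectral, and logarithms are natural. Fix integers $1\le k\le q\le p$ and reals

$$\lambda/2\le b<\lambda,\qquad \delta>0,\qquad 0<\theta<1.$$

Put $\Delta=\lambda-b$, $g=\Delta-\delta$ and $a=b/4$. For a matrix $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, fix orthonormal eigenvectors $u_j$. Write $U_j=[u_1,\dots,u_j]$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. For column-orthonormal $X$, let

$$\mathrm{err}(X)=\|(I-XX^\top)U_k\|.$$

This is $\sin\theta_{\max}(X,U_k)$ when $X$ has at least $k$ columns.

An *instance* consists of three objects:

- a positive semi-definite $A\in\mathbb R^{n\times n}$, for any $n$, with $\lambda_k\ge\lambda$ and $\lambda_{q+1}\le b$;
- a column-orthonormal start $X_{\rm in}\in\mathbb R^{n\times q}$ with $\|(I-X_{\rm in}X_{\rm in}^\top)U_q\|\le\theta$;
- an oracle, possibly adaptive, that answers a column-orthonormal $X$ having at most $p$ columns with

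$$AX+\xi,\qquad \|\xi\|\le\delta\,\mathrm{err}(X).\tag{1}$$

An algorithm knows the parameters and $X_{\rm in}$. It makes one query per round and outputs a column-orthonormal $X$ with at most $p$ columns. Let $T^*(\epsilon)$ be the least number of rounds in which some randomized algorithm achieves $\mathrm{err}(X)\le\epsilon$ with probability at least $1/2$ on every instance.

For $\delta<\Delta$, define

$$\mathcal C=\frac\Delta g+\sqrt{\frac\lambda g\min\Big\{k,\frac\Delta g\Big\}},\qquad \rho(\delta)=\frac{b+4\delta}{\lambda+\Delta+2\sqrt{\lambda\Delta-b\delta}}.$$

The number $\rho=\rho(\delta)$ is the unique root in $(0,1)$ of

$$a\rho+(a+\delta)/\rho=\Delta+2a.\tag{2}$$

## 3. The Optimal Rate under Noise

This section states and proves the two main theorems. The proofs of Lemmas 3, 5, 7 and 8 are in the Appendix.

### 3.1. Main Results

**Theorem 1** *There is a universal $c>0$ such that, for all parameters as in Section 2 with $\delta<\Delta$,*

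$$\liminf_{\epsilon\to0}\frac{T^*(\epsilon)}{\log(1/\epsilon)}\ \ge\ \max\Big\{c\,\mathcal C,\ \frac1{\log(1/\rho(\delta))}\Big\}.$$

*If $\delta>\Delta$, then $T^*(\epsilon)=\infty$ for all small $\epsilon$. Both statements hold even for instances with $\lambda_1=\dots=\lambda_k=\lambda$, $\lambda_{q+1}=b$, and $U_q^\top\xi=0$ in every round.*

For the upper bound, set $\Gamma=(18\lambda/g)^2$ and $N=\lfloor38\,\mathcal C\log\Gamma\rfloor+1$.

**Algorithm 1** (Noisy Krylov iteration with a refreshed start). Set $Z=X_{\rm in}$ and repeat the following epoch.

1. Let $X_0=Q_0$ be an orthonormal basis of $\mathrm{col}[X_{\rm in},Z]$.
2. For $t=0,\dots,N-1$, query $X_t=[Q_0,\dots,Q_t]$. Take the columns of the answer that correspond to $Q_0$ and $Q_t$, and project them orthogonally to $X_t$. Let $Q_{t+1}$ be an orthonormal basis of their span.
3. Query $X_N$ and receive $Y$. Let $\tilde A$ be the symmetric part of $X_N^\top Y$.
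4. Replace $Z$ by $X_N$ times the orthonormal eigenvectors of $\tilde A$ whose eigenvalues exceed $(\lambda+b)/2$.

**Theorem 2** *Let $\delta<\Delta$, $\theta\le\Gamma^{-4}$ and $p\ge q(N+1)^2$. On every instance and for every $\epsilon\in(0,1)$, Algorithm 1 reaches $\mathrm{err}(Z)\le\epsilon$ within*

$$80\,\mathcal C\log\frac{18\lambda}{g\epsilon}$$

*rounds. The output $Z$ has at most $q$ columns.*

**Remark 1** Table 1 places these results among earlier ones. For $\delta\le\Delta/2$ we have $\mathcal C=\Theta(\sqrt{\lambda/\Delta})$, so the rate of Xu and Li is optimal in their regime. The dependence on $k$ appears as $\delta$ approaches $\Delta$.

Table 1: Rounds per digit of accuracy.

| | Noise coefficient | Rounds | Tightness shown for |
|---|---|---|---|
| Balcan et al. (2016) | small multiple of $\Delta$ | $O(\lambda/\Delta)$ | not addressed |
| Xu and Li (2022) | small multiple of $\Delta$ | $O(\sqrt{\lambda/\Delta})$ | not addressed |
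| Aguié et al. (2026), $p=q=k$ | $\Delta/32$ | $O(\sqrt{\lambda/\Delta})$ | the momentum iteration |
| This paper | every $\delta<\Delta$ | $\Theta(\mathcal C)$ | all algorithms |

In the first and third rows the coefficient multiplies the target accuracy instead of the current error. The first three rows allow a random start and impose a further condition on the projected noise. Theorem 2 needs no such condition, but it does need a warm start and a large block.

**Remark 2** Condition (1) is the algorithm-independent form of the bound in Table 1 of Xu and Li. Their angle is measured between an augmented iterate and an augmented eigenspace. Comparing top blocks shows that its sine is at least $\mathrm{err}(X_t)\,\lambda_k^+/\sqrt{1+(\lambda_k^+)^2}$, in their notation. Our hard instances have $U_q^\top\xi=0$, so they satisfy both the projected-noise condition and the column-space condition of that paper.

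### 3.2. Proof of Theorem 1

We reduce the problem to constructing sequences whose coordinates are disclosed over time. The reduction follows the chain method of Nemirovski and Yudin (1983) and Nesterov (2004), with a random rotation as in Woodworth and Srebro (2016).

A *schedule* on a countable set $\mathcal I$ consists of the following data.

- Release times $r:\mathcal I\to\mathbb Z\cup\{\infty\}$, with each set $\{r\le t\}$ finite.
- A symmetric operator $0\preceq K\preceq bI$ on $\ell_2(\mathcal I)$, with $K_{jj'}=0$ whenever $r(j)>r(j')+1$.
- Vectors $d^1,\dots,d^k\in\ell_2(\mathcal I)$. With $f^i=(\Delta I+K)d^i$, the sets $\mathrm{supp}(d^i)\cup\mathrm{supp}(f^i)$ must be pairwise disjoint.

Write $d_{>t}$ for the restriction of $d$ to $\{r>t\}$, and put $\sigma_t=\max_i\|d^i_{>t}\|$. The vector $d^i$ will be the initial error of the $i$-th column, and $f^i_{>t+1}$ the noise that conceals it in round $t$.

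**Lemma 3** *Suppose that a schedule satisfies, for some $\delta'<\delta$,*

$$\max_i\|f^i_{>t+1}\|\le\delta'\sigma_t\qquad\text{for all }t\ge0.\tag{3}$$

*Then there is $c_0>0$, independent of $T$ and $\epsilon$, such that $T^*(\epsilon)>T$ whenever $\epsilon<c_0\sigma_T$. The instances used have the properties listed in Theorem 1.*

If $\delta>\Delta$, take a single coordinate with $K=0$, $r=\infty$ and $d^1=1$. Here and below, unspecified $d^i$ are zero. Then (3) holds with $\delta'=\Delta$, and $\sigma_t=1$ for all $t$. This proves the second claim of the theorem. From now on $\delta<\Delta$.

**One chain.** Take $\mathcal I=\{1,2,\dots\}$ and $r(j)=j$. Let $K$ be tridiagonal, with diagonal entries $2a$ and off-diagonal entries $-a$. For $0<\delta'<\delta$, put $d^1_j=\rho(\delta')^j$.

By (2), $f^1_j=\delta'd^1_{j-1}$ for $j\ge2$. Hence (3) holds, and $\sigma_t=\sigma_0\rho(\delta')^t$. Letting $\delta'\uparrow\delta$ gives the lower bound $1/\log(1/\rho(\delta))$.

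With $x=1/\rho(\delta)-1$, equation (2) becomes $ax^2/(1+x)+\delta x=g$. Since $g\le4a$, we have $x\le5$. It follows that $x\le\min\{\sqrt{6g/a},\,g/\delta\}$. As $\Delta/g=1+\delta/g$,

$$\frac1{\log(1/\rho(\delta))}\ge\frac1x=\Omega\Big(\frac\Delta g+\sqrt{\frac\lambda g}\Big).\tag{4}$$

**A relay of chains.** An error component in the kernel of $K$ needs noise $\Delta$ times its norm to stay concealed, which slightly exceeds the allowance. The convex tail of a smooth bump needs less, and we use this saving to cover the shortfall. A bump is used up as its coordinates are released, but only the column with the largest error needs one.

**Lemma 4** *If $k\le2^{-22}\Delta/g$, there is a schedule satisfying (3) with $\delta'=\Delta-2g$ and $\sigma_t\ge\exp(-Ct\sqrt{g/(\lambda k)})$, where $C$ is universal.*

**Proof** Let $\kappa(L)=\frac b2\sin^2\frac{\pi}{24L}$. Then $\kappa(L)\ge b/(288L^2)$ and $\kappa(L)\le4\kappa(L+1)$. Also $\kappa(1)\ge 2^{-9}\Delta\ge2^{13}kg$. Let $L$ be the largest integer with $\kappa:=\kappa(L)\ge2^{13}kg$. Then

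$$2^{13}kg\le\kappa\le2^{15}kg\le\Delta/128,\qquad L=\Omega\big(\sqrt{\lambda/(kg)}\big).$$

*Construction.* The schedule is a direct sum of stages $m=0,1,2,\dots$. Stage $m$ belongs to the column $d^i$ with $i\equiv m\pmod k$. Put $w_m=e^{-5m/k}$. The stage has two parts.

- A *weight*: one coordinate, with $K=0$, entry $w_m$, and release time $(m+1)L$.
- A *path*: coordinates $j=1,\dots,24L-1$, on which $K$ is tridiagonal with entries $2a$ and $-a$. Coordinate $j$ has release time $\min\{(m-20)L+j,\,(m+1)L\}$ and entry $\alpha_m\phi_j$, where

$$\phi_j=\sin^2\frac{\pi j}{24L},\qquad \alpha_m^2=\frac{w_m^2}{24Lk}.$$

Neighbouring release times differ by at most one, so this is a schedule. Path $m$ has squared norm at most $w_m^2/k$.

*The excess of a coordinate.* Call $f_j^2-\Delta^2d_j^2$ the excess of coordinate $j$. Weights have zero excess. Since $\phi_0=\phi_{24L}=0$, we have $(K\phi)_j=\kappa(2\phi_j-1)$ along the whole path. The excess on path $m$ is therefore

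$$\alpha_m^2\big[2\Delta\kappa\,\phi_j(2\phi_j-1)+\kappa^2(2\phi_j-1)^2\big]\le3\alpha_m^2\Delta\kappa.\tag{5}$$

In particular, any subset of path $m$ has total excess at most $3\Delta\kappa w_m^2/k$.

Fix $t\ge0$, and let $m$ satisfy $mL\le t<(m+1)L$. All stages before $m$ are released, and no weight from stage $m$ onward is released. Call the column that owns stage $m$ the *leader*. Put $Y_m=w_m^2/(1-e^{-10})$. The squared norm $S$ of the leader's unreleased part satisfies

$$Y_m\le S\le(1+1/k)Y_m,\qquad S\le\sigma_t^2.$$

*The leader.* The unreleased coordinates of path $m$ number fewer than $4L$, and all have $j>20L$. On them $\phi_j\le1/4$, so $2\phi_j(2\phi_j-1)\le-\phi_j$. They include the $L$ coordinates with $21L<j\le22L$, on which $\phi_j\ge1/16$. By the formula in (5), their total excess is at most

$$\alpha_m^2L\Big(-\frac{\Delta\kappa}{16}+4\kappa^2\Big)\le-\frac{\Delta\kappa w_m^2}{768k}.$$

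The leader's later paths add at most $3e^{-10}\Delta\kappa Y_m/k$. Since $S\le2Y_m$, the sum is at most $-\Delta\kappa S/(2^{11}k)\le-4g\Delta S$. So the leader satisfies $\|f_{>t}\|^2\le(\Delta^2-4g\Delta)S$.

*The other columns.* Their unreleased stages start at $m+1$ or later. Hence

$$\|f_{>t}\|^2\le\Big(\Delta^2\big(1+\tfrac1k\big)+\frac{3\Delta\kappa}k\Big)Y_{m+1}\le\Delta^2e^{-8/k}S\le\Delta^2\Big(1-\frac1{2k}\Big)S\le(\Delta^2-4g\Delta)S.$$

Thus every column has $\|f_{>t+1}\|\le\|f_{>t}\|\le(\Delta-2g)\sigma_t$. Finally, $\sigma_t\ge w_m\ge e^{-5t/(kL)}$, and $kL=\Omega(\sqrt{\lambda k/g})$. □

To finish, let $k'=\min\{k,\lfloor2^{-22}\Delta/g\rfloor\}$. If $k'=0$, then $\min\{k,\Delta/g\}<2^{22}$, and (4) already gives $\Omega(\mathcal C)$. Otherwise apply Lemma 4 with $k'$ columns, and set the other $d^i$ to zero. Since $\Delta-2g<\delta$, Lemma 3 gives the lower bound $\Omega(\sqrt{\lambda k'/g})$. Together with (4), this proves Theorem 1. □

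### 3.3. Proof of Theorem 2

Consider an epoch in which $Z$ starts with at most $q$ columns. Then $Q_0$ has at most $2q$ columns, and $Q_t$ has at most $2qt$ for $t\ge1$. So every query has at most $q(N+1)^2$ columns. Put $\mathcal K_t=\mathrm{col}(X_t)$ and $s_t=\mathrm{err}(X_t)$. Note that $s_t\le s_0\le\theta$.

We measure progress inside $\mathcal T=\mathrm{col}(U_q)^\perp$, in the spirit of the rank-$k$ perturbation of Balcan et al. (2016). Let $J$ be the projection onto $\mathcal T$ along $\mathrm{col}(X_{\rm in})$. It satisfies $\|J\|\le(1-\theta^2)^{-1/2}\le1+\theta$. Let $\Pi_t$ be the orthogonal projection onto $\mathcal N_t=\mathcal K_t\cap\mathcal T=J\mathcal K_t$, and define

$$H_t=(I-\Pi_t)JU_k,\qquad h_t=\|H_t\|.$$

The columns of $U_k-H_t$ lie in $\mathcal K_t$, and $(I-\Pi_t)J$ vanishes on $\mathcal K_t$. Hence

$$s_t\le h_t\le(1+\theta)s_t.$$

Also $H_{t+1}=(I-\Pi_{t+1})H_t$, so $h_t$ is nonincreasing.

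Say that the epoch *stalls* if $h_N>h_0/\Gamma$. We will show that this cannot happen. The next lemma is where refreshing $Q_0$ is used: it bounds the effective noise by the current error.

**Lemma 5** *In a stalled epoch, let $t<N$, let $v\in\mathbb R^k$ be a unit vector, and let $y\in H_tv+\mathcal N_t$ satisfy $\|y\|\le\Gamma h_0$. Then*

$$\|H_{t+1}\Lambda v-(I-\Pi_{t+1})Ay\|\le(\delta+g/8)h_t.$$

The main step shows that a round which barely reduces $h_t$ must substantially reduce an energy in one of $k$ directions. We count such rounds with a determinant, a device familiar from elliptical potential arguments (Abbasi-Yadkori et al., 2011).

**Lemma 6** *In a stalled epoch, $N\le\big(16\Delta/g+38\sqrt{\lambda k/g}\big)\log\Gamma$.*

**Proof** Let $D=(b+g/2)I-A$. On $\mathcal T$ we have $(g/2)I\preceq D\preceq\lambda I$. Define symmetric $k\times k$ matrices $M_t$ and $\widehat M_t$ by

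$$v^\top M_tv=\min_{y\in H_tv+\mathcal N_t}y^\top Dy,\qquad \widehat M_t=M_t+\frac{gh_0^2}{4\Gamma^2}I.$$

The affine spaces increase with $t$, so $0\preceq M_{t+1}\preceq M_t\preceq\lambda h_0^2I$. Consequently

$$\log\det\widehat M_0-\log\det\widehat M_N\le k\log(1+4\lambda\Gamma^2/g)\le3k\log\Gamma.\tag{6}$$

Put $\eta=\min\{g/(8\Delta),\sqrt{g/(\lambda k)}\}$, and call round $t$ *slow* if $h_t\le(1+\eta)h_{t+1}$. Since the epoch stalls, at most $(2/\eta)\log\Gamma$ rounds are not slow.

Fix a slow round and write $h=h_{t+1}$. Let $v$ be a top right singular vector of $H_{t+1}$, and set

$$z=H_{t+1}v,\qquad d=H_tv-z\in\mathcal N_{t+1}.$$

These vectors are orthogonal, so $\|d\|^2\le h_t^2-h^2\le3\eta h^2$. Let $y$ attain the minimum $\mu=v^\top M_tv$. Then $\|y\|^2\le2\lambda h_0^2/g$, so Lemma 5 applies. In a slow round its right side is at most $(\delta+g/4)h$.

We have $z^\top H_{t+1}\Lambda v=h^2v^\top\Lambda v\ge\lambda h^2$. Taking the inner product with $z$ in Lemma 5 gives

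$$z^\top Ay\ge(\lambda-\delta-g/4)h^2=(b+3g/4)h^2.$$

Since $z^\top y=h^2$, this says that $z^\top Dy\le-gh^2/4$.

By optimality, $Dy$ is orthogonal to $\mathcal N_t$. As $y-d-z\in\mathcal N_t$, we get $\mu=d^\top Dy+z^\top Dy$. Therefore $d^\top Dy\ge\mu+gh^2/4$, and in particular $d\ne0$. The line $y+\mathbb Rd$ is feasible at time $t+1$. Minimizing along it gives

$$v^\top(M_t-M_{t+1})v\ge\frac{(\mu+gh^2/4)^2}{\lambda\|d\|^2}\ge\frac{g}{12\lambda\eta}\Big(\mu+\frac{gh^2}4\Big)\ge\frac g{12\lambda\eta}\,v^\top\widehat M_tv.$$

All eigenvalues of $\widehat M_t^{-1/2}\widehat M_{t+1}\widehat M_t^{-1/2}$ lie in $(0,1]$, and one of them is now at most $1-g/(12\lambda\eta)$. So each slow round lowers $\log\det\widehat M_t$ by at least $g/(12\lambda\eta)$. By (6),

$$N\le\Big(\frac{36\lambda k\eta}g+\frac2\eta\Big)\log\Gamma.$$

The choice of $\eta$ gives the claim. □

For large $k$ we use instead that the Krylov space contains the iterates of a momentum method.

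**Lemma 7** *In a stalled epoch, $N\le6(\sqrt{\lambda\Delta}/g)\log\Gamma$.*

**Lemma 8** *The new $Z$ has at most $q$ columns, and $\mathrm{err}(Z)\le9\lambda h_N/\Delta$.*

Use Lemma 6 if $k\le\Delta/g$, and Lemma 7 otherwise. A stalled epoch would have $N\le38\,\mathcal C\log\Gamma$, contrary to the definition of $N$. Hence $h_N\le h_0/\Gamma\le2s_0/\Gamma$.

By Lemma 8, the new error is at most $\Gamma^{-1/2}s_0$, and $s_0$ is at most the old error. So $\lceil2\log(1/\epsilon)/\log\Gamma\rceil$ epochs suffice. Each takes $N+1\le40\,\mathcal C\log\Gamma$ rounds, which proves Theorem 2. □

## 4. Applications

### 4.1. Noise Tolerance at the Accelerated Rate

Under the warm-start and oversampling assumptions of Theorem 2, the optimal number of rounds per digit is $\Theta(\mathcal C)$ as $\epsilon\to0$. Its ratio to the fully accelerated count is

$$\frac{\mathcal C}{\sqrt{\lambda/g}}=\frac{g+\delta}{\sqrt{\lambda g}}+\sqrt{\min\Big\{k,\,1+\frac\delta g\Big\}}.$$

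For bounded $k$, this ratio is bounded exactly when $\delta=O(\sqrt{\lambda g})$. It is bounded uniformly in $k$ exactly when $\delta=O(g)$.

For example, take $\lambda=1$ and $\delta=\sqrt g$ with $g$ small. Then $\mathcal C=\Theta(\min\{\sqrt{k/g},\,g^{-3/4}\})$. The exponent of $1/g$ moves from $1/2$ to $3/4$ as the target rank grows.

### 4.2. The Top Eigenvector with Two Columns

For $k=q=1$ a large block is unnecessary. Put $\rho=\rho(\delta)$ and $\alpha_\pm=a(1-\rho^2)\pm\delta$.

**Algorithm 2** (Corrected momentum). Set $x_0=X_{\rm in}$, $x_{-1}=\rho x_0$ and $x_{-2}=\rho^2x_0$. For $t=0,1,\dots$:

1. Query an orthonormal basis $X_t$ of $\mathrm{span}(x_t,x_{t-2})$, and receive $Y_t$.
2. Put $B_t=(Y_t-\frac b2X_t)X_t^\top$, with the convention $B_{-2}=B_{-1}=B_0$.
3. Define $x_{t+1}$ by

$$\alpha_+x_{t+1}=(1-\rho^2)B_tx_t-\alpha_-x_{t-1}+(B_t-B_{t-2})x_{t-2}.$$

Without noise the last term vanishes, leaving a shifted momentum iteration. That term compares two measurements of an old iterate. It is loosely analogous to the correction in recursive gradient estimators (Nguyen et al., 2017).

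**Theorem 9** *Let $k=q=1$, $p\ge2$ and $\delta<\Delta$, and consider only instances with $\lambda_1=\lambda$. If $\theta$ is small enough in terms of $\lambda$, $b$ and $\delta$, then*

$$\lim_{\epsilon\to0}\frac{T^*(\epsilon)}{\log(1/\epsilon)}=\frac1{\log(1/\rho(\delta))}.$$

**Proof** Theorem 1 gives the lower bound. The upper bound is a small-gain argument; see Hu and Lessard (2017) for this method in optimization.

Fix $\omega\in(1,\rho^{-1/2})$. Write $x_t=c_tu_1+z_t$ with $z_t\perp u_1$. Scale so that $c_0=1$, and put $\tau=\|z_0\|$. Below, $C$ denotes constants that depend only on $\lambda,b,\delta,\omega$. We claim that, for small enough $\tau$,

$$\|z_t\|/c_t\le C\tau(\omega\rho)^t\qquad\text{for all }t\ge0.\tag{7}$$

Let $B=A-\frac b2I$, $\zeta_t=(B_t-B)x_t$ and $v_t=(B_t-B)(x_{t-2}-\rho^2x_t)$. Condition (1) gives

$$\|\zeta_t\|\le\delta\|z_t\|,\qquad \|v_t\|\le\delta\frac{\|z_t\|}{|c_t|}\|x_{t-2}-\rho^2x_t\|.$$

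The update reads

$$\alpha_+x_{t+1}-(1-\rho^2)Bx_t+\alpha_-x_{t-1}=\zeta_t-\zeta_{t-2}+v_t.\tag{8}$$

We prove (7) together with $\|v_t\|\le\tau$ by induction. Assume that $\|v_s\|\le\tau$ for $s<t$.

*The orthogonal component.* Let $Q(w)=\alpha_+I-(1-\rho^2)wB+\alpha_-w^2I$ on $u_1^\perp$. Each eigenvalue of $B$ there has the form $2a\cos\psi$. The corresponding eigenvalue of $Q(w)/(1-w^2)$ is

$$\delta+a(1-\rho^2)\frac{1-2w\cos\psi+w^2}{1-w^2}.$$

For $|w|<1$ the fraction has positive real part, because its reciprocal is the average of the two numbers $(1+we^{\pm i\psi})/(1-we^{\pm i\psi})$. Hence $\|(1-w^2)Q(w)^{-1}\|\le1/\delta$ on the open unit disc.

Project (8) onto $u_1^\perp$ and form generating functions. Modulo $w^{t+1}$,

$$Q(w)\sum_{s=0}^tz_sw^s=w(1-w^2)\sum_{s=0}^{t-1}\zeta_s^\perp w^s+F(w),$$

where each coefficient of the polynomial $F$ has norm at most $C\tau$. Put $E^2=\sum_{s=0}^t\omega^{-2s}\|z_s\|^2$. Parseval's identity on $|w|=1/\omega$ gives $E\le E/\omega+C\tau$. Thus $\|z_s\|\le C\tau\omega^s$ for $s\le t$.

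*The leading component.* Equation (2) implies $\alpha_+/\rho+\alpha_-\rho=(1-\rho^2)(\lambda-b/2)$. Put $d_s=c_s-c_{s-1}/\rho$, so that $d_{-1}=d_0=0$. The $u_1$-component of (8) then gives

$$|\alpha_+d_{s+1}-\alpha_-\rho\,d_s|\le C\tau\omega^s\qquad(s<t).$$

As $|\alpha_-|<\alpha_+$, we get $|d_s|\le C\tau\omega^s$ for $s\le t$. For small $\tau$ it follows that $\rho^tc_t=1+\sum_{s=1}^t\rho^sd_s\ge1/2$. This proves (7) at time $t$.

Moreover, $\rho^2c_t-c_{t-2}=\rho^2d_t+\rho d_{t-1}$, so $\|x_{t-2}-\rho^2x_t\|\le C\tau\omega^t$. Hence $\|v_t\|\le C\tau^2(\omega^2\rho)^t\le\tau$, which closes the induction.

Now choose $\theta$ so that (7) applies with $\omega=\rho^{-1/4}$. For any other admissible $\omega$, a number of rounds independent of $\epsilon$ makes the error small enough for (7) to apply with that $\omega$. Restart the algorithm there. Letting $\omega\downarrow1$ completes the proof. □

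## 5. Conclusion

We proved a lower bound for eigenspace computation under the error-proportional noise of Xu and Li, valid for all algorithms and iteration ranks in high dimension. It is tight up to a universal constant given a warm start and polynomial oversampling. Near the noise threshold, the target rank enters the number of rounds. We do not know the smallest iteration rank that attains the bound for $k\ge2$, or the exact constant in that case. Our upper bounds also do not cover the initial phase from a random start.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

P. Aguié, M. Even, and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

M.-F. Balcan, S. S. Du, Y. Wang, and A. W. Yu. An improved gap-dependency analysis of the noisy power method. In *COLT*, 2016.

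M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. In *NIPS*, 2014.

B. Hu and L. Lessard. Control interpretations for first-order optimization methods. arXiv:1703.01670, 2017.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

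P. Xu, B. He, C. De Sa, I. Mitliagkas, and C. Ré. Accelerated stochastic power iteration. In *AISTATS*, 2018.

Z. Xu. On the accelerated noise-tolerant power method. In *AISTATS*, 2023.

Z. Xu and P. Li. Faster noisy power method. In *ALT*, 2022.

## Appendix

We first show that a random embedding hides the coordinates that have not been released.

**Lemma 10** *Let $\mathcal K_0\subset\dots\subset\mathcal K_T$ be subspaces of an $n_0$-dimensional Euclidean space $W$, with orthogonal projections $P_t$. Let $V:W\to\mathbb R^n$ be a uniformly random isometric embedding. At each time $t=0,\dots,T$, a player learns $V|_{\mathcal K_t}$, chooses $X_t$ with at most $p$ orthonormal columns, and then learns $V^\top X_t$. If $0<\tau\le1$ and $n\ge16pn_0(T+1)/\tau^2$, then with probability at least $3/4$,*

$$\|(I-P_t)V^\top X_t\|\le\tau\qquad\text{for all }t\le T.$$

**Proof** Fix the player's randomness and process the columns one at a time. Let $\mathcal S$ be the span of $V\mathcal K_t$ and all earlier columns. Its dimension is at most $n_0+p(T+1)\le n/2$.

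Replacing $V$ by $OV$, for an orthogonal $O$ that fixes $\mathcal S$ pointwise, leaves the history unchanged. So the conditional law of $V$ is invariant under these maps. The conditional mean of $\|V^\top z\|^2$ is thus the same for all unit $z\perp\mathcal S$. Summing over a basis of $\mathcal S^\perp$ shows that this mean is at most $2n_0/n$.

For each new column outside $\mathcal S$, record its normalized component orthogonal to $\mathcal S$. The recorded vectors form a column-orthonormal matrix $Q$ with $\mathbb E\|V^\top Q\|_F^2\le\tau^2/8$. By Markov's inequality, $\|V^\top Q\|^2\le\tau^2/2$ with probability at least $3/4$.

On this event, write a unit vector $x\in\mathrm{col}(X_t)$ as $Vy+Qw$ with $y\in\mathcal K_t$. Then $1\ge\|(I-VV^\top)Qw\|^2\ge\|w\|^2/2$. Hence $\|(I-P_t)V^\top x\|\le\|V^\top Q\|\|w\|\le\tau$. □

**Proof of Lemma 3** Condition (3) is homogeneous. Rescale all the $d^i$ by a common factor so that $\|d^i\|\le\theta$ and $\delta'':=\delta'\sqrt{1+\sigma_0^2}<\delta$. It suffices to treat $\epsilon<\sigma_T/3$ after this rescaling. Put $d^i=f^i=0$ for $k<i\le q$.

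*The operator.* On $\mathbb R^q\oplus\ell_2(\mathcal I)$, let $A$ act as $bI-K$ on the second summand. Let the standard basis vector $u_i$ of $\mathbb R^q$ have eigenvalue $\lambda$ for $i\le k$, and $(\lambda+b)/2$ for $k<i\le q$. Let $G$ have columns $u_i+d^i$. These columns are orthogonal, and normalizing them gives a valid start $X_{\rm in}$.

Let $\mathcal K_t$ be spanned by $G$ and the coordinates with $r\le t$. Those coordinate vectors and the vectors $y_t^i=u_i+d^i_{>t}$ form an orthogonal basis of $\mathcal K_t$. Therefore

$$s_t:=\max_{i\le k}\mathrm{dist}(u_i,\mathcal K_t)=\frac{\sigma_t}{\sqrt{1+\sigma_t^2}}.$$

The operator $A$ maps each coordinate vector with $r\le t$ into $\mathcal K_{t+1}$. Also $Ay_t^i-\lambda_iy^i_t=-(\Delta I+K)d^i_{>t}$, whose restriction to $\{r>t+1\}$ is $-f^i_{>t+1}$.

Define $E_t$ on $\mathcal K_t$ by $E_ty_t^i=f^i_{>t+1}$, and by $E_t=0$ on the released coordinates. The images are orthogonal, so (3) gives

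$$(A+E_t)\mathcal K_t\subset\mathcal K_{t+1},\qquad U_q^\top E_t=0,\qquad\|E_t\|\le\delta''s_t.$$

Compress $A$ and the $E_t$ to the finite-dimensional space $W=\mathcal K_T+\mathrm{col}(U_q)$. These three properties persist for $t<T$. The top $q$ eigenpairs are unchanged, and the other eigenvalues remain in $[0,b]$.

*The oracle.* Put $\tau=(\delta-\delta'')s_T/(4\max\{\lambda,\delta\})$. Embed $W$ in $\mathbb R^n$ as in Lemma 10, identify it with its image, and let $A=bI$ on $W^\perp$. For a query $X$ in round $t$, put $L=(P_W-P_t)X$ and propose the answer

$$Y=(A+E_t)P_tX+b(I-P_t)X+GU_q^\top(A-bI)L.$$

Its noise is

$$\xi=Y-AX=E_tP_tX-(I-GU_q^\top)(A-bI)L.$$

Since $U_q^\top G=I$ and $\|G\|\le2$, we have $U_q^\top\xi=0$ and $\|\xi\|\le\delta''s_t+3\lambda\|L\|$. The oracle returns $Y$ if this satisfies (1), and returns $AX$ otherwise. It is therefore always admissible.

*The run.* First suppose that $Y$ is always returned, and denote the output by $X_T$. The answer $Y$ can be computed from $X$, $V^\top X$ and $V|_{\mathcal K_{t+1}}$. So this run is a strategy in Lemma 10. With probability at least $3/4$, we have $\|L\|\le\tau$ at all times $t\le T$.

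Work on this event. Let $i$ attain $s_t$, and let $z$ be the unit vector along $(I-P_t)u_i$. It lies in $W$ and is orthogonal to $\mathcal K_t$, so $\|X_t^\top z\|\le\tau$. Hence

$$\mathrm{err}(X_t)\ge z^\top(I-X_tX_t^\top)u_i\ge s_t-\tau.$$

The choice of $\tau$ gives $\delta''s_t+3\lambda\tau\le\delta(s_t-\tau)$. So every proposed answer satisfies (1), and the run coincides with the run against the actual oracle. Its output has error at least $3s_T/4>\epsilon$. Averaging over $V$ yields a fixed instance on which the algorithm succeeds with probability at most $1/4$. □

**Proof of Lemma 5** Round $t$ refreshes $Q_0$, so

$$\mathrm{dist}(Ax,\mathcal K_{t+1})\le\delta s_t\|x\|\qquad\text{for }x\in\mathcal K_0.$$

For $x\in\mathrm{col}(Q_j)$ with $j\le t$, round $j$ gives the bound $\delta\theta\|x\|$. Summing over at most $N$ orthogonal blocks gives the bound $\delta\theta\sqrt N\|x\|$ for every $x\in\mathcal K_t$.

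Now take $x=U_kv-y\in\mathcal K_t$ and $x'=X_0X_0^\top U_kv\in\mathcal K_0$. Then $\|x'\|\le1$ and $\|x-x'\|\le s_0+\Gamma h_0\le2\Gamma^2h_t$. Thus

$$\mathrm{dist}(Ax,\mathcal K_{t+1})\le\delta(1+2\theta\sqrt N\,\Gamma^2)h_t.$$

The map $(I-\Pi_{t+1})J$ vanishes on $\mathcal K_{t+1}$ and has norm at most $1+\theta$. It sends $Ax=U_k\Lambda v-Ay$ to the vector in the lemma.

From $\mathcal C\le2\lambda/g$ and $\lambda/g\ge2$ we get $N\le\Gamma$. Since $\theta\le\Gamma^{-4}$, that vector has norm at most $\delta(1+4\Gamma^{-3/2})h_t\le(\delta+g/8)h_t$. □

**Proof of Lemma 7** We use the Chebyshev expansion of a momentum recurrence, as in Xu et al. (2018) and Aguié et al. (2026), keeping the constant in the noise term exact.

Put $\beta=b^2/4$ and $x^+=(x+\sqrt{x^2-b^2})/2$, so that $x^++\beta/x^+=x$. Let $\Lambda_+=\mathrm{diag}(\lambda_1^+,\dots,\lambda_k^+)$. Starting from $R_{-1}=R_0=H_0$, define

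$$F_t=H_{t+1}\Lambda-(I-\Pi_{t+1})AR_t,\qquad R_{t+1}\Lambda_+=AR_t-\beta R_{t-1}\Lambda_+^{-1}+F_t.$$

By induction, $R_t$ has columns in $\mathcal T$ and $(I-\Pi_t)R_t=H_t$. So $h_t\le\|R_t\|$. If $\|R_t\|\le\Gamma h_0$, Lemma 5 gives $\|F_t\|\le(\delta+g/8)\|R_t\|$.

Let $\pi_{-1}=0$, $\pi_0=1$ and $\pi_{j+1}(x)=x\pi_j(x)-\beta\pi_{j-1}(x)$. These are scaled Chebyshev polynomials of the second kind, and $|\pi_j|\le(j+1)(b/2)^j$ on $[0,b]$. Solving the recurrence gives

$$R_t=\pi_t(A)H_0\Lambda_+^{-t}-\beta\pi_{t-1}(A)H_0\Lambda_+^{-t-1}+\sum_{j=0}^{t-1}\pi_j(A)F_{t-1-j}\Lambda_+^{-j-1}.$$

Put $\mu=(\lambda-g/2)^+$ and $\nu=\mu/\lambda^+$. Then

$$S:=\sum_{j\ge0}(j+1)\Big(\frac b{2\mu}\Big)^j=\frac\mu{\delta+g/2}\le\frac{2\lambda}\Delta.$$

We claim that $\|R_t\|\le(11\lambda/g)\nu^th_0$ for $t\le N$. This bound is at most $\Gamma h_0$, so Lemma 5 is available at each step of an induction. The expansion then gives

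$$\frac{\|R_t\|}{\nu^th_0}\le2S+\frac{(\delta+g/8)S}{\mu}\cdot\frac{11\lambda}g\le\frac{4\lambda}\Delta+\Big(1-\frac{3g}{8\Delta}\Big)\frac{11\lambda}g\le\frac{11\lambda}g,$$

which proves the claim. As $h_N>h_0/\Gamma$, we obtain $N\log(1/\nu)\le2\log\Gamma$. Finally,

$$\log\frac1\nu=\int_{\lambda-g/2}^\lambda\frac{dx}{\sqrt{x^2-b^2}}\ge\frac g{2\sqrt{2\lambda\Delta}},$$

and the lemma follows. □

**Proof of Lemma 8** Write $X=X_N$, $H=H_N$ and $h=h_N$. We have $\tilde A=X^\top AX+E$ with $\|E\|\le\delta s_N\le\min\{\delta h,\Delta/2\}$. By interlacing and Weyl's inequality, at most $q$ eigenvalues of $\tilde A$ exceed $(\lambda+b)/2$.

Let $W$ hold the discarded eigenvectors, and let $\Theta$ be the diagonal matrix of their eigenvalues. Then $\|\Theta\|\le(\lambda+b)/2$. Put $C=X^\top(U_k-H)$, so that $XC=U_k-H$ and $\|C\|\le2$. We have

$$\tilde AC-C\Lambda=X^\top(H\Lambda-AH)+EC.$$

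Multiplying by $W^\top$ on the left and by $\Lambda^{-1}$ on the right gives

$$W^\top C=\Theta W^\top C\Lambda^{-1}-W^\top X^\top(H-AH\Lambda^{-1})-W^\top EC\Lambda^{-1}.$$

Since $\|AH\|\le bh$, it follows that $\|W^\top C\|\le\frac{\lambda+b}{2\lambda}\|W^\top C\|+4h$. Thus $\|W^\top C\|\le8\lambda h/\Delta$, and $\mathrm{err}(Z)\le h+\|W^\top C\|\le9\lambda h/\Delta$. □
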